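# THE OPTIMAL GATE: MINIMAX OFFLINE REINFORCEMENT LEARNING FOR A GIVEN BEHAVIORAL POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gated regularization proposes that an offline learner treat each state according to how random the behavioral policy is there. We show that this randomness determines the sample complexity. Consider a known behavioral policy, horizon $H$ and single-policy concentrability $C$. An explicit gate gives each state a weight $g_s\in[0,1]$, equal to zero for deterministic behavior and one for uniform behavior. We prove that $\tilde O(H^3C(1+\sum_s g_s)/\varepsilon^2)$ episodes suffice to learn an $\varepsilon$-optimal policy. The total weight replaces the number of states in the known minimax rate, and that number does not even enter the logarithms. After discarding weights below about $\varepsilon/H$, we prove a matching lower bound for each individual behavioral policy with at most $C+1$ actions, extended by five auxiliary states. The rate is attained by a gated Bellman backup that does not need to know $C$, while pessimistic value iteration can miss it by an unbounded factor. The proof follows the logged episodes backward in time, which lets it use states that were visited only once.

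## 1 INTRODUCTION

Offline Reinforcement Learning (ORL) seeks a near-optimal policy from the logs of a behavioral policy. Such a policy is rarely equally random everywhere. A clinical protocol, for instance, may prescribe the action in most situations, allow occasional exceptions in others, and leave a few to discretion. Anonymous (2027) ask how a learner can best exploit this inhomogeneity. They introduce a *gate*, a function of the local behavioral policy that moves the learner between imitation and off-policy optimization. Their sample bound concerns a regularized fixed point and requires every state-action pair to be covered. It does not show that a gate saves data.

The minimax theory of ORL does not answer the question either, since it takes a worst case over behavioral policies and charges the same for every state. We therefore ask:

*For one given behavioral policy, how many episodes are needed to learn a near-optimal policy, and does a gate attain that number?*

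Both parts are answered by one quantity. If $\pi_{(1)}(s)\ge\pi_{(2)}(s)$ are the two largest behavioral probabilities at $s$, set

$$g_s=\min\Big\{1,\;H\max\{1-\pi_{(1)}(s),\;C\,\pi_{(2)}(s)\}\Big\}.\tag{1}$$

In the minimax rate, state $s$ counts as a fraction $g_s$ of a state.

**Related Literature.** Chen et al. (2026) survey the finite-sample theory of reinforcement learning, including ORL.

*Pessimism.* Penalizing uncertain values gives guarantees under single-policy concentrability (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021). Li et al. (2024) established the minimax rate of $\tilde\Theta(H^3C|\mathcal S|/\varepsilon^2)$ episodes for the full range of $\varepsilon$, also for a clipped version of $C$. The variance-dependent bound of Yin & Wang (2021) still sums an estimation error over the states visited by the optimal policy. Rashidinejad et al. (2021) interpolate between imitation and ORL through the global quantity $C-1$. Our interpolation is state by state and applies to any $C$.

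*Regularization.* Behavior regularization (Wu et al., 2019) has been given state-dependent weights by Luo et al. (2025) and Anonymous (2027). The fast rates of Hao et al. (2026) concern the KL-regularized objective and scale with $|\mathcal S||\mathcal A|$.

*Deferring to the Behavioral Policy.* Laroche et al. (2019) follow the behavioral policy on rarely seen pairs. The closest work is that of Sharma et al. (2024), who deviate only at well-visited decision points and observe that pessimism undervalues sparsely visited regions. We use both ideas. Their guarantee concerns safety relative to the behavioral policy, whereas ours concerns the optimal policy and has a matching lower bound.

*Techniques.* A term of order $1/n$ in place of a Bernstein bonus was used for online learning by Lee & Oh (2025). Our variance telescoping follows Azar et al. (2013). Li et al. (2024) remove dependence along episodes by subsampling, which discards rarely visited states. We need those states, and use time reversal instead.

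**Contribution.**

- We define a gated backup whose value is sandwiched between that of a comparator and that of the learned policy, with no error term at deterministic states (Theorem 2.1).
- We replace $|\mathcal S|$ in the minimax upper bound by the total gate weight (Theorem 3.1).
- We prove the corresponding lower bound for each behavioral policy separately (Theorem 3.2).
- We determine the rate in terms of total behavioral entropy. It is quadratic in $C$ (Corollary 3.1).

**Notation.** The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large, and $|\mathcal A|,H\ge2$. We write $\lesssim$ for inequality up to a universal constant. For $N$ episodes and failure probability $\delta$, let $\iota=\log(2HN/\delta)$.

**Structure.** Section 2 defines the backup and bounds its value. Section 3 gives the sample complexity, Section 4 gives examples, and Section 5 discusses limitations. Appendix A holds two auxiliary lemmas and Appendix B the proofs.

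## 2 PROBLEM SETUP AND GATED VALUES

Consider a Markov Decision Process (MDP) with horizon $H$, initial distribution $\rho$, unknown kernels $P_h$ and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. Let $J(\pi)$ be the expected total reward and $J^\star$ its maximum. The learner knows a stationary behavioral policy $\pi^b$ and observes $N$ independent episodes of it, with their rewards.

A *node* is $z=(h,s)$, and a *pair* is $(z,a)$. Let $d^\pi$ denote the probability that $\pi$ visits a node or pair, and let $\mu=d^{\pi^b}$. We write $n$ for visit counts and $m=N\mu$ for their expectations. The class $\mathfrak M(\pi^b,C)$ consists of the MDPs with a deterministic optimal policy $\pi^\star$ such that $d^{\pi^\star}(z,a)\le C\mu(z,a)$ for all pairs.

We add a root $o$ in layer $0$, with one action, zero reward and transition $\rho$. We also add a terminal node $\bot$ in layer $H+1$.

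### 2.1 The Gate

**Definition 2.1** (Gate and Effective Number of States). *With $g_s$ from (1), let*

$$\Phi(\pi^b_s)=1-g_s,\qquad S_{\rm eff}(\eta)=\sum_{s:\,g_s\ge\eta}g_s .$$

The function $\Phi$ is zero at the uniform distribution and one at every point mass, so it is a gate in the sense of Anonymous (2027). It opens much earlier than their normalized-entropy gate: a second action of probability $1/(CH)$ already opens it fully.

### 2.2 Gated Bellman Backup

Fix a set $\mathcal O\subseteq\mathcal S$, which will later be $\{s:\Phi(\pi^b_s)=0\}$. The nodes $o$ and $\bot$, and all nodes with $s\in\mathcal O$, are *open*. The other nodes are *closed*. For a pair, let $q(z,a)=1-\pi^b(a|s)$. This is the total variation distance between playing $a$ and imitating.

**Definition 2.2** (Gated Backup). *Fix $\alpha>0$ and a constant $c_b$. For visited pairs, let*

$$\beta=\frac{c_b\iota}{\alpha},\qquad b(z,a)=c_b\left(H\sqrt{\frac{\iota\,q(z,a)}{n(z,a)}}+\frac{H\iota}{n(z,a)}+\alpha H^2q(z,a)\right).$$

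*Set $\hat V(\bot)=0$. Proceeding backward, let $\hat Q(z,a)$ be $r(z,a)$ plus the average of $\hat V$ over the logged successors of $(z,a)$, and let*

$$\hat V(z)=\begin{cases}\max\Big\{-H,\ \max_a\big[\hat Q(z,a)-\beta/n(z,a)\big]\Big\},&z\text{ open},\\[2mm]\max\Big\{\sum_a\frac{n(z,a)}{n(z)}\hat Q(z,a),\ \max_a\big[\hat Q(z,a)-b(z,a)\big]\Big\},&z\text{ closed and visited}.\end{cases}\tag{2}$$

*Only visited actions enter (2). The policy $\hat\pi$ plays a maximizing action when the second entry is strictly larger. Otherwise, and at unvisited nodes, it follows $\pi^b$.*

All values lie in $[-H,H]$. Imitation at a closed node is never penalized, however rarely the node was seen. It is evaluated with the logged action frequencies and executed with the true behavioral policy.

### 2.3 Bounds on the Gated Value

For a pair, let $\psi=H\min\{q,\sqrt{\iota q/m}\}+\alpha H^2q$. For a deterministic Markov policy $\pi$, define

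$$\mathcal E(\pi)=\alpha H^2+\frac{\iota}{\alpha N}\Big(1+\sum_{z\text{ open},\,a}\frac{d^\pi(z,a)}{\mu(z,a)}\Big)+\sum_{z\text{ closed},\,a}d^\pi(z,a)\,\psi(z,a).$$

The sums run over layers $1,\dots,H$, with $0/0=0$.

**Theorem 2.1** (Bounds on the Gated Value). *There are universal constants $c_0,c_b,c_1,c_2>0$ with the following property. Fix $\mathcal O$ and $\alpha\in(0,c_0/H]$, and let $\hat J=\hat V(o)-c_1\alpha H^2$. With probability at least $1-\delta$, every deterministic Markov policy $\pi$ satisfies*

$$J(\pi)-c_2\,\mathcal E(\pi)\;\le\;\hat J\;\le\;J(\hat\pi).$$

## 3 SAMPLE COMPLEXITY

The number $\hat J$ is a computable lower bound on $J(\hat\pi)$, so it can be used for tuning.

**Definition 3.1** (Gated Learner). *For all integers $0\le j,k\le\lceil\log_2N\rceil$, run the gated backup with failure probability $\delta/(4N^2)$, with $\alpha=c_02^{-j}/H$, and with $\mathcal O=\{s:g_s=1\}$, where $g_s$ is computed for $C=2^k$. Return the policy of the run with the largest $\hat J$.*

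This takes $O(\log^2N)$ passes over the data. During training it evaluates $\pi^b$ only at logged states.

**Theorem 3.1** (Upper Bound). *For every $\pi^b$, every $C\ge1$, every MDP in $\mathfrak M(\pi^b,C)$ and every $\eta\in(0,1]$, the gated learner satisfies, with probability at least $1-\delta$,*

$$J^\star-J(\hat\pi)\;\lesssim\;H\eta+\sqrt{\frac{\iota H^3C\,(1+S_{\rm eff}(\eta))}{N}}.$$

Since $S_{\rm eff}\le|\mathcal S|$, this contains the rate of Li et al. (2024) for the unclipped coefficient.

The lower bound needs five auxiliary states: four at which $\pi^b$ is deterministic, and one at which some action has probability $1/C$. Adding them to any behavioral policy changes $S_{\rm eff}$ by at most one.

**Theorem 3.2** (Lower Bound). *There is a universal $c>0$ with the following property. Let $H\ge8$, $C\ge2$ and $\varepsilon>0$, and let $\pi^b$ be any behavioral policy with five such states. Put $g'_s=\min\{1,CH\pi_{(2)}(s)\}$. Let $G$ be the sum of $g'_s$ over the remaining states with $g'_s\ge\varepsilon\log H/(cH)$. If*

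$$1\le N\le\frac{c\,H^3C\,G}{\varepsilon^2\log H},$$

*then every learner has $\mathbb E[J^\star-J(\hat\pi)]\ge\varepsilon$ on some MDP in $\mathfrak M(\pi^b,C)$.*

Because $1-\pi_{(1)}\le(|\mathcal A|-1)\pi_{(2)}$, we have $g'_s=g_s$ whenever $|\mathcal A|\le C+1$. In that case, provided $S_{\rm eff}\ge2$, the minimax number of episodes for the given behavioral policy is

$$\frac{H^3\,C\,S_{\rm eff}(\varepsilon/H)}{\varepsilon^2},$$

up to logarithmic factors in the sample size and in $\varepsilon$. With more actions, the two weights differ by a factor of at most $(|\mathcal A|-1)/C$.

**Corollary 3.1** (Total Entropy). *Let $E\ge2$. If the Shannon entropies of the distributions $\pi^b_s$ sum to at most $E$, then $\tilde O(H^4C^2E/\varepsilon^2)$ episodes suffice, whatever the sizes of $\mathcal S$ and $\mathcal A$. For $H\ge8$, $C\ge2$ and $\varepsilon\le cH/\log H$, this is minimax optimal over that class up to logarithmic factors.*

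## 4 EXAMPLES

**A Protocol with Discretion.** Suppose that $\pi^b$ is arbitrary at $k\ge1$ states. Elsewhere it departs from a prescribed action with probability $O(\varepsilon/(CH^2))$. Then $\tilde O(H^3Ck/\varepsilon^2)$ episodes give regret $O(\varepsilon)$.

**Weak Noise Everywhere.** Suppose that every state has two actions, with probabilities $1-p$ and $p\le1/(CH)$. For $\varepsilon\ll CH^2p$, the cutoff in $S_{\rm eff}$ discards no state. Yet each state counts only fractionally, and the rate is $H^4C^2p|\mathcal S|/\varepsilon^2$. Merely skipping deterministic states would gain nothing here.

**Pessimism Misses the Rate.** This is a version of the forest example of Sharma et al. (2024). The start state has two equally likely actions. The first leads to a uniformly random one of many absorbing states with reward $1$. The second leads to a single absorbing state with reward $1/2$. Behavior is deterministic in absorbing states, so $C=2$ and $S_{\rm eff}=1$.

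If $|\mathcal S|\gg N^2$, then with high probability every pair on the first branch is seen at most once. Standard pessimistic value iteration gives such pairs value zero. For large $N$ it therefore takes the second branch and loses $(H-1)/2$. The gated learner loses $\tilde O(\sqrt{H^3/N})$.

## 5 LIMITATIONS & CONCLUSION

**Limitations.** We treat independent finite-horizon episodes, whereas Anonymous (2027) use one discounted trajectory. Our time-reversal argument relies on the layers. The behavioral policy must be available at unseen states, since otherwise even imitation has a cost linear in $|\mathcal S|$ (Rajaraman et al., 2020). The two bounds can differ when $|\mathcal A|\gg C$. Constants are not optimized.

**Conclusion.** At a fixed level of coverage, the statistical cost of a state is set by how often the behavioral policy takes an alternative action there. The gate (1) measures this cost, and a backup that imitates for free wherever the gate is not fully open attains it.

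**Outlook.** It remains to find the sharp discounted analogue, and to close the gap for behavioral policies that spread their randomness over very many actions.

## A AUXILIARY RESULTS

**Lemma A.1** (Bernstein's inequality; a case of Boucheron et al., 2013, Theorem 2.10). *Let $Z^1,\dots,Z^N$ be independent copies of $Z\ge0$, where $\mathbb EZ^k\le k!\,\mathbb EZ$ for all $k\ge2$. With probability at least $1-2e^{-\lambda}$,*

$$\Big|\sum_iZ^i-N\mathbb EZ\Big|\le2\sqrt{\lambda N\mathbb EZ}+\lambda .$$

**Lemma A.2** (Variance Telescoping). *Let $v_j\in[-H,H]$ be adapted to $(\mathcal F_j)$, let $f_j=v_{j+1}-v_j$, and let $j^*$ be a bounded stopping time. Suppose that $0\le\kappa\le1/(8H)$, $y_j\ge0$, and $\mathbb E[f_j+\kappa f_j^2+y_j\,|\,\mathcal F_j]\ge0$ for $j<j^*$. Then*

$$\mathbb E\sum_{j<j^*}f_j^2\le8H^2+8H\,\mathbb E\sum_{j<j^*}y_j .$$

*Proof.* The increment of $(v_j+H)^2$ is $f_j^2+2(v_j+H)f_j$. Since $0\le v_j+H\le2H$, its conditional mean is at least $\mathbb E[f_j^2/2-4Hy_j\,|\,\mathcal F_j]$. The increments sum to at most $4H^2$. □

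## B PROOFS

### B.1 Proofs of Section 2

Unless stated otherwise, implied constants do not depend on $c_b$ or $c_0$. We take $c_b$ large and $c_0\le1/50$ small. At a visited closed node, let

$$I(z)=\hat V(z)-\sum_a\frac{n(z,a)}{n(z)}\hat Q(z,a)\ \ge 0$$

be the estimated improvement over imitation. At unvisited closed nodes, let $I(z)=0$.

**Cells and counts.** A *cell* $x=(z,B)$ is a node together with a set of actions. We write $i\in x$ if episode $i$ passes through it, extend $n$ and $m$ to cells, and let $\hat Q(x)$ be the count-weighted average of $\hat Q$. The product $n(x)\hat Q(x)$ is zero if $n(x)=0$.

A cell of positive probability is *tracked* if it is a pair with $m\ge1$, or the complement $(z,\mathcal A\setminus\{a\})$ of such a pair. At most $2N(H+1)$ cells are tracked. With probability at least $1-\delta/2$,

$$|n-m|\lesssim\sqrt{\iota m}+\iota\tag{3}$$

for all nodes, pairs and tracked cells. For tracked cells and for nodes with $m\ge1$, this is Lemma A.1 with a union bound. For nodes and pairs with $m<1$, use $\mathbb P(n\ge k)\le m/k!$ and the fact that these values of $m$ sum to at most $2NH$.

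Fix a universal $K_0\ge1$ such that (3) gives $|n-m|\le m/2$ whenever $m\ge K_0\iota$. Call such nodes and pairs *frequent*, and also call $\bot$ frequent. An infrequent pair has $n\lesssim\iota$, so its penalty exceeds $2H$ and it is never selected in (2). Hence $I=0$ at infrequent closed nodes, and $\hat V=-H$ at infrequent open nodes.

Let $\omega(z)=n(z)/m(z)$ at frequent nodes and $\omega(z)=1$ elsewhere. Then

$$|\omega-1|\le\tfrac12,\qquad(\omega-1)^2\lesssim\iota/m,\qquad\omega(\bot)=1.\tag{4}$$

**Time reversal.** Let $\mathcal G_t$ be generated by the nodes $z^i_{t'}$ and actions $a^i_{t'}$ of all episodes at times $t'\ge t$. The backup in layer $t$ is $\mathcal G_t$-measurable.

Fix a cell $x$ in layer $h$. For $t>h$, let $E_t$ be the event that a behavioral episode passes through $x$ and meets no open node strictly between times $h$ and $t$. Define

$$M_t(z)=\mathbb P(E_t\mid z_t=z),\qquad M^i_t=M_t(z^i_t),$$

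$$L^i_h=\mathbb 1\{i\in x\},\qquad L^i_t=M^i_t\,\mathbb 1\{z^i_t\text{ closed}\}\quad(t>h).$$

By the Markov property, given $\mathcal G_{t+1}$ the variables $L^i_t\in[0,1]$ are independent across $i$, with means $M^i_{t+1}$.

An array $(y^i_t)_{t>h}$ is *adapted* if each $y^i_t$ is $\mathcal G_t$-measurable. It has *source* $\phi$ if $y^i_t=\phi^i_t$ whenever $z^i_t$ is open, and

$$\sum_{i:\,z^i_t=z}\big(y^i_t-y^i_{t+1}-\phi^i_t\big)=0\quad\text{for every closed }z\text{ in layer }t.$$

**Lemma B.1** (Reverse-Time Concentration). *Let $y$ and $w$ be adapted arrays with sources $\phi$ and $\bar\phi\ge0$. Suppose that $y^2\le4w$ and $w\le6H^2$. For $0<\theta\le1/(50H)$, with probability at least $1-3e^{-\lambda}$,*

$$\Big|\sum_{i\in x}y^i_{h+1}-\sum_{t>h,\,i}M^i_t\phi^i_t\Big|\le20\theta\sum_{t>h,\,i}M^i_t\bar\phi^i_t+\frac{2\lambda}{\theta}.$$

*Proof.* Since $M_t$ depends only on the node, the source property gives, for $k\in\{1,2\}$ and $t>h$,

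$$\sum_i(M^i_t)^ky^i_t=\sum_i(L^i_t)^ky^i_{t+1}+\sum_i(M^i_t)^k\phi^i_t,$$

where the middle sum is absent for $t=H+1$. Telescoping yields

$$\sum_{i\in x}y^i_{h+1}-\sum_{t>h,\,i}(M^i_t)^k\phi^i_t=\sum_{t=h}^H\sum_i\big[(L^i_t)^k-(M^i_{t+1})^k\big]y^i_{t+1}=:\Xi_k(y).\tag{5}$$

The same holds for $w$. In particular $\Xi_2(w)\le X$, where $X=\sum_{i\in x}w^i_{h+1}$.

Consider one summand of $\theta\,\Xi_1(y)-10\theta^2\,\Xi_2(w)$. Dropping indices, it is

$$U=\theta y(L-M)-10\theta^2w(L^2-M^2).$$

Given $\mathcal G_{t+1}$, only $L$ is random, and $\mathbb EU=-10\theta^2w\operatorname{Var}L$. As a function of $L\in[0,1]$, $U$ has Lipschitz constant at most

$$2\theta\sqrt w+20\theta^2w\le3\theta\sqrt w\le1.$$

Thus $|U-\mathbb EU|\le1$ and $\operatorname{Var}U\le9\theta^2w\operatorname{Var}L$. It follows that $\mathbb Ee^U\le e^{\mathbb EU+\operatorname{Var}U}\le1$.

Multiply over $i$, iterate from $t=H$ down to $t=h$, and apply Markov's inequality. With probability at least $1-e^{-\lambda}$,

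$$\Xi_1(y)\le10\theta X+\lambda/\theta.\tag{6}$$

The same argument applies to $-y$, and to $w/(2H)$ with $\theta=1/(50H)$. Writing $Y=\sum M^i_t\bar\phi^i_t$, the latter case and (5) give $X-Y\le0.4X+100H^2\lambda$. Hence $X\le2Y+200H^2\lambda$. Substitute this into (6) for $\pm y$. □

**Proxy values.** Hold the data fixed. Let $\mathbb E^\pi_x$ refer to a fresh trajectory that starts in $x$ and then follows $\pi$. If $x$ contains several actions, the first action is drawn from $\pi^b$ conditioned on $x$.

Let $\tau>h$ be the first time at an open node. Let $R$ be the reward collected at times $h,\dots,\tau-1$, and let $\Gamma=\sum_{h<t<\tau}\omega(z_t)I(z_t)$. For a level $u\in[-H,H]$, put $f=\hat V(z_\tau)-u$ and $\omega_\tau=\omega(z_\tau)$, and define

$$W(x)=u+\mathbb E^{\pi^b}_x[R+\Gamma+\omega_\tau f],\qquad\sigma^2(x)=\mathbb E^{\pi^b}_x[f^2+H(R+\Gamma)].$$

Finally, let $\theta_x=\min\{1,\sqrt{\iota/m(x)}\}/(50H)$.

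**Lemma B.2.** *There is a universal $K\ge1$ such that, with probability at least $1-\delta$, (3) holds and*

$$\big|n(x)(\hat Q(x)-u)-m(x)(W(x)-u)\big|\le K\big(\theta\,m(x)\sigma^2(x)+\iota/\theta\big)\tag{7}$$

*for all tracked $x$, all $u\in[-H,H]$ and $\theta\in\{\alpha,\theta_x\}$.*

*Proof.* Fix $x,u,\theta$. The array $y^i_t=\hat V(z^i_t)-u$ is adapted. Its source is $\phi=r+I$ at closed nodes and $\phi=\hat V-u$ at open nodes.

Let $w=(\hat V-u)^2$ at open nodes. At a visited closed node, let $w$ be the average of $H(r+I)+w(\text{successor})$ over the episodes through it. This gives an adapted array with source $\bar\phi=H\phi$ at closed nodes and $\bar\phi=\phi^2$ at open nodes.

To check the size conditions, run the empirical Markov chain from a visited node until it reaches an open node. Let $y'$ be the expected sum of $r+I$ along the way, and let $F$ be the final value of $\hat V-u$. Then

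$$y=y'+\mathbb EF,\qquad w=Hy'+\mathbb EF^2.$$

Moreover $0\le y'\le2H$, because $y'$ is a difference of averages of $\hat V$. Hence $y^2\le4w$ and $w\le6H^2$, and Lemma B.1 applies.

It remains to evaluate the two source sums. By Bayes' rule, at a frequent node $z$ in layer $t$,

$$n(z)M_t(z)=\omega(z)\,m(x)\,\mathbb P^{\pi^b}_x(z_t=z,\ t\le\tau).$$

The remaining contributions come from rewards and from infrequent open nodes. They are described by the i.i.d. variables

$$Z^i=\frac1H\sum_{t=h}^HL^i_tr^i_t,\qquad\tilde Z^i=\sum_{t>h}M^i_t\,\mathbb 1\{z^i_t\text{ open and infrequent}\}.$$

On the event (3),

$$\sum_{i\in x}r^i_h+\sum M^i_t\phi^i_t=H\sum_iZ^i-(H+u)\sum_i\tilde Z^i+m(x)\,\mathbb E^{\pi^b}_x\big[\Gamma+\omega_\tau f\,\mathbb 1\{z_\tau\text{ frequent}\}\big],\tag{8}$$

$$\sum M^i_t\bar\phi^i_t\le H^2\sum_iZ^i+(H+u)^2\sum_i\tilde Z^i+\tfrac32m(x)\sigma^2(x).$$

Here $NH\,\mathbb EZ=m(x)\mathbb E^{\pi^b}_xR$ and $N\mathbb E\tilde Z=m(x)\mathbb P^{\pi^b}_x(z_\tau\text{ infrequent})$. Replacing the two sums in (8) by their means therefore gives exactly $m(x)(W(x)-u)$.

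Both variables satisfy the hypothesis of Lemma A.1. This is clear for $Z\in[0,1]$. For $\tilde Z$, the events $E_{t'}\cap\{z_{t'}\text{ open}\}$ are disjoint. By the Markov property, the summands with $t'\le t$ thus have total conditional mean at most one given $\mathcal G_t$. Expand $\tilde Z^k$ over ordered times and repeatedly sum out the earliest one, as in Khas'minskii's lemma. This gives $\mathbb E\tilde Z^k\le k!\,\mathbb E\tilde Z$.

Take $\lambda$ to be a large universal multiple of $\iota$. Since

$$H^2N\mathbb EZ+(H+u)^2N\mathbb E\tilde Z\le m(x)\sigma^2(x),$$

the replacement in (8) costs $O(\sqrt{\iota m\sigma^2}+H\iota)$, and $\sum M^i_t\bar\phi^i_t\lesssim m\sigma^2+H^2\iota$. Together with Lemma B.1 and $\theta H\le1$, this proves (7) for fixed $x,u,\theta$.

Take a union bound over $x$, $\theta$ and a grid of levels $u$ with mesh $H/N$. Both sides of (7) are $O(N)$-Lipschitz in $u$, so passing to all levels costs $O(H)\lesssim\iota/\theta$. □

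From now on we work on the event of Lemma B.2. Let $\Theta$ be the sum, over $h<t<\tau$, of the total variation distances at $z_t$ between the policy being followed and $\pi^b$. Let $\Psi=\sum_{h<t<\tau}\psi(z_t,a_t)$.

**Lemma B.3** (Closed Nodes). *There is a constant $K'$, depending only on $c_b$, such that for every pair $x$, every level $u$ and every deterministic Markov policy $\pi$,*

$$\mathbb E^\pi_x[R+\omega_\tau f-K'\Psi]\;\le\;W(x)-u\;\le\;\mathbb E^{\hat\pi}_x\big[R+\omega_\tau f-\tfrac{c_b}2\alpha H^2\Theta\big].$$

*Proof.* Define $W(z)=u+\omega(z)(\hat V(z)-u)\in[-2H,2H]$ at open nodes. At closed nodes, define $W(z)=\sum_a\pi^b(a|s)W(z,a)+\omega(z)I(z)$. Then $W(z,a)$ is $r(z,a)$ plus the true expectation of $W$ at the next node.

By unrolling, it suffices to prove at each closed node that

$$W(z)\ge W(z,a)-K'\psi(z,a)\quad\text{for all }a,\tag{9}$$

$$W(z)\le W(z,a)-\tfrac{c_b}2\alpha H^2q(z,a)\quad\text{if }\hat\pi\text{ selects }a.\tag{10}$$

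If $\hat\pi$ imitates, then $I(z)=0$ and the upper recursion holds with equality.

We argue by backward induction. The claims in later layers show that $W\in[-2H,3H]$ on the cells of the current layer. Hence $\sigma^2\le9H^2$ there. Inequality (7) with $\theta=\theta_x$, together with (3), gives for tracked cells

$$n(x)\,|\hat Q(x)-W(x)|\lesssim H\big(\sqrt{\iota m(x)}+\iota\big).\tag{11}$$

Let $x=(z,a)$ have complement $\bar x$, and let $\hat q=n(\bar x)/n(z)$. The proxy and empirical advantages of $a$ over imitation are

$$A=q\,(W(x)-W(\bar x)),\qquad\hat A=\hat q\,(\hat Q(x)-\hat Q(\bar x)).$$

Both vanish if $q=0$. In all cases $|A|\le5Hq$ and $W(z)-W(z,a)=\omega I-A$.

Suppose first that $x$ is frequent, and put $e=H\big(\sqrt{\iota q/m(x)}+\iota/m(x)\big)$. By (3), $H|\hat q-q|\lesssim e$. In the decomposition

$$\hat A-A=\hat q\,(\hat Q-W)(x)-\hat q\,(\hat Q-W)(\bar x)+(\hat q-q)\big(W(x)-W(\bar x)\big),$$

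each term is $O(e)$, by (11) and $m(\bar x)=q\,m(z)$. By (4), also $|\omega-1||A|\lesssim e$. Therefore $|\omega\hat A-A|\lesssim e$. Moreover,

$$c_b\big(e/4+\alpha H^2q/2\big)\le\omega\,b(x)\le3c_b\big(e+\alpha H^2q\big).$$

A selected action is frequent and has $I=\hat A-b(x)$. This proves (10) for large $c_b$.

For any frequent pair, $I\ge\max\{0,\hat A-b(x)\}$. Hence $A-\omega I\lesssim c_b(\min\{Hq,e\}+\alpha H^2q)$. Considering the cases $\iota/m\le q$ and $\iota/m>q$ shows that $\min\{Hq,e\}\le2H\min\{q,\sqrt{\iota q/m}\}$, which gives (9).

For an infrequent pair, $A-\omega I\le5Hq\lesssim\psi$, since $m<K_0\iota$. □

**Proof of Theorem 2.1.** Let $\kappa=(K+1)\alpha$, and choose $c_0$ so that $8\kappa H\le1$. At open nodes put $\ell(z)=\min\{H,\beta/(4m(z))\}$, except that $\ell(\bot)=0$. By (4), $|f|\le2H$ and the arithmetic-geometric mean inequality,

$$|(\omega_\tau-1)f|\le\alpha f^2+\ell(z_\tau).\tag{12}$$

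Fix a pair $x=(z,a)$ at an open node, and choose the level $u=\hat V(z)$. Write $D=W(x)-u$ and $B^\pi=\mathbb E^\pi_x[f^2-H\omega_\tau f]$. Then

$$\sigma^2(x)=B^{\pi^b}+HD,\qquad B^{\pi^b}\le B^\pi+10H^2\,\mathbb E^\pi_x\Theta.\tag{13}$$

The inequality holds because the integrand lies in $[-3H^2,7H^2]$, and the two trajectories can be coupled to differ before $\tau$ with probability at most $\mathbb E^\pi_x\Theta$.

*Upper bound on $\hat V(o)$.* Suppose that $\hat V(z)>-H$ and that $a$ is the selected action. Then $x$ is tracked and $n(x)(\hat Q(x)-u)=\beta$. For $c_b\ge20K$, (7) with $\theta=\alpha$ and (13) give

$$\frac{\beta}{2m(x)}\le(1+K\alpha H)D+K\alpha B^{\pi^b}.$$

Insert the upper bounds from Lemma B.3 and (13). The coefficients of $\omega_\tau f$ add up to one, and the total coefficient of $\Theta$ is nonpositive. Using (12) and $m(x)\le m(z)$, we obtain

$$2\ell(z)\le\mathbb E^{\hat\pi}_x\big[(1+\kappa H)R+f+\kappa f^2+\ell(z_\tau)\big].\tag{14}$$

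Run $\hat\pi$ from $o$. Stop at the first open node that is $\bot$ or has value $-H$. At that node $\hat V+\ell\le0$. Let $\Lambda$ be the expected sum of $\ell$ over the earlier open nodes, and let $F$ be the expected sum of $f^2$ over the segments between open nodes.

The increments $f$ telescope, so summing (14) gives

$$\hat V(o)\le J(\hat\pi)+\kappa H^2+\kappa F-\Lambda.$$

Lemma A.2 with $y=2R+\ell(z_\tau)$ gives $F\le32H^2+8H\Lambda$. Since $8\kappa H\le1$,

$$\hat V(o)\le J(\hat\pi)+33\kappa H^2.$$

This is the right inequality of the theorem, with $c_1=33(K+1)$.

*Lower bound on $\hat V(o)$.* Let $a=\pi(z)$. By (2), $n(x)(\hat Q(x)-u)\le\beta$. If $x$ is tracked, (7) and (13) give

$$(1-K\alpha H)D\le\frac{2\beta}{m(x)}+K\alpha B^{\pi^b}.$$

Insert the lower bound from Lemma B.3, and use (12), (13) and $\alpha H^2\Theta\le\Psi$. This yields

$$\mathbb E^\pi_x\big[(1-\kappa H)R+f-\kappa f^2\big]\le\mathbb E^\pi_x\,y,\qquad y=\frac{2\beta}{m(x)}+\ell(z_\tau)+(K'+10K)\Psi.\tag{15}$$

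If $x$ is not tracked, then $m(x)<1$. In that case (15) holds because its left side is at most $3H\le\beta$.

Run $\pi$ from $o$ to $\bot$. Let $F$ and $Y$ be the expected sums of $f^2$ and $y$. Lemma A.2, applied to $-\hat V$, gives $F\le8H^2+8HY$. Summing (15),

$$J(\pi)-\hat V(o)\le\kappa H^2+\kappa F+Y\le9\kappa H^2+2Y.$$

Since $\ell(z)\le\beta/m(z,\pi(z))$, the right side is at most a constant multiple of $\mathcal E(\pi)$. That constant depends only on the universal choice of $c_b$. □

### B.2 Proofs of Section 3

**Proof of Theorem 3.1.** There are at most $4N^2$ runs. Theorem 2.1 therefore holds for all of them at once, with $\iota$ changed by a constant factor. The returned policy has value at least every $\hat J$, so it suffices to bound $\mathcal E(\pi^\star)$ for one run.

The claim is trivial if $C>N$ or $\eta>1/2$. Otherwise the grid contains some $C'\in[C,2C]$. The weights for $C'$ lie between $g_s$ and $2g_s$, so their effective number at level $2\eta$ is at most $2S_{\rm eff}(\eta)$. We may thus assume that $C$ is in the grid.

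Let $\zeta=\sqrt{\iota CH(1+|\mathcal O|)/N}$, and note that $|\mathcal O|\le S_{\rm eff}(\eta)$. If $\zeta>c_0$, the claim is again trivial. Otherwise some run has $\alpha H\in[\zeta/2,\zeta]$.

Because $\pi^\star$ is deterministic, the sum over open nodes in $\mathcal E(\pi^\star)$ is at most $CH|\mathcal O|$. The first two terms of $\mathcal E(\pi^\star)$ are therefore $O(H\zeta)$.

At a closed node $z$, write $a=\pi^\star(z)$, $d=d^{\pi^\star}(z)$ and $q=q(z,a)$. If $a$ is a most likely behavioral action, then $q\le g_s/H$. Otherwise $d\le C\mu(z)\pi_{(2)}(s)\le\mu(z)g_s/H$. In both cases,

$$d\,q\le\big(d+\mu(z)\big)\,g_s/H.\tag{16}$$

In each layer, $d+\mu(z)$ sums to at most two. By (16), the terms $\alpha H^2q$ contribute at most $2\alpha H^2$. The other terms at states with $g_s<\eta$ contribute at most $2H\eta$.

At the remaining closed nodes, concentrability gives $d\sqrt{q/m(z,a)}\le\sqrt{Cdq/N}$. By (16) and the Cauchy–Schwarz inequality in each layer, these nodes contribute at most

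$$H\sqrt{\frac{\iota C}N}\sum_{h=1}^H\ \sum_{s:\,g_s\ge\eta}\sqrt{\frac{(d+\mu(z))\,g_s}H}\le\sqrt{\frac{2\iota H^3C\,S_{\rm eff}(\eta)}N}.\qquad\square$$

**Proof of Theorem 3.2.** Call the states counted in $G$ *active*. At an active state $s$, let $a_s$ be the second most likely action, with probability $p_s=\pi_{(2)}(s)$. Set

$$T=\lfloor H/4\rfloor-1\ge\frac H{12},\qquad x_s=\frac{(g'_s)^2}{8HG},\qquad\nu_s=\frac{x_s}{Cp_s},\qquad\Delta_s=\frac{384\,\varepsilon}{Hg'_s}.$$

The definition of $G$ gives $\Delta_s\le384c/\log H$, which is at most $1/4$ for small $c$.

*Construction.* Two of the deterministic states, *good* and *bad*, are absorbing. The only reward is $1$ per step in the good state during layers $2T+3,\dots,H$. There are $H'\ge H/2$ such layers. A *gamble* moves to the good state with a specified probability, and otherwise to the bad state.

For $j=1,\dots,T$, block $j$ consists of layers $2j+1$ and $2j+2$. Draw independent uniform signs $\xi_{s,j}$. At an active state, $a_s$ is a gamble with success probability $\frac12+\xi_{s,j}\Delta_s$ in the first layer of block $j$, and $\frac12-\xi_{s,j}\Delta_s$ in the second. All other actions stay at $s$. After the last block, active states lead to the bad state.

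Episodes start in the fifth auxiliary state. Its action of probability $1/C$ leads to the deterministic state $w$, and its other actions lead to the deterministic state $w'$. Transitions from $w$ and $w'$ ignore the action and follow fixed schedules:

- An episode in $w$ enters $s$ at the start of block $j$ with total probability $x_s$, for each $s$ and $j$. With the remaining probability it takes a fair gamble in layer $2T+2$. This is feasible since $T\sum_sx_s\le1$.
- The state $w'$ releases behavioral mass $\nu_s$ into $s$ in layer $3$, and mass $\nu_sp_s$ in each later block layer. Its contribution to $\mu(h,s)$ thus equals $\nu_s$ throughout the blocks. The rest goes to the bad state.

The second schedule releases total mass at most $\sum_s\nu_s(1+2Tp_s)\le\frac18+\frac1{32}$, because $g'_s\le\min\{1,CHp_s\}$. The behavioral policy enters $w'$ with probability at least $1/2$. So the schedule is feasible, and it releases at most half of that mass.

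*Coverage.* The success probability from $w'$ is at most $3/8$. An optimal policy therefore goes to $w$. On entering $s$, it takes the favorable gamble of the current block, waiting one step with the most likely action if necessary. Its value is

$$J^\star=H'\Big(\frac12+T\sum_sx_s\Delta_s\Big).$$

The behavioral mass at $(h,s)$ that arrives through $w$ is at most $(x_s/C)\sum_{k\ge0}(1-p_s)^k=\nu_s$. Hence, in every block layer,

$$x_s/C\le\mu\big((h,s),a_s\big)\le2x_s/C.$$

The most likely action has at least as much behavioral mass as $a_s$. The optimal policy visits either pair with probability at most $x_s$, so both are covered with ratio $C$. The ratio is $C$ at the start state and at $w$. The absorbing states inherit the bound from their inflows. Every choice of signs thus gives an MDP in $\mathfrak M(\pi^b,C)$.

*Regret.* Let $\bar\xi_{s,j}$ be the posterior mean of $\xi_{s,j}$ given the data. A deployed policy takes at most one gamble, and learns nothing about the signs before taking it. Its posterior expected value is therefore at most

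$$H'\Big(\frac12+T\sum_sx_s\Delta_s\max_j|\bar\xi_{s,j}|\Big).$$

Let $Y_{s,j}$ be the number of logged outcomes in block $j$ at $s$ that favor $\xi_{s,j}=1$, minus the number that favor $-1$. The likelihood factorizes over $(s,j)$, so

$$|\bar\xi_{s,j}|=\tanh\big(|Y_{s,j}|\operatorname{artanh}(2\Delta_s)\big)\le3\Delta_s|Y_{s,j}|.$$

Given the signs, $Y_{s,j}$ is a sum of $N$ independent variables in $\{0,\pm1\}$. The expected number of nonzero terms is at most $n_s=4Nx_s/C$, and $|\mathbb EY_{s,j}|\le2\Delta_sn_s$. Apply Lemma A.1 to the positive and negative counts, and take a union bound over $j$. Integrating the tail gives

$$\mathbb E\max_j|\bar\xi_{s,j}|\lesssim\Delta_s^2n_s+\sqrt{\Delta_s^2n_s\log H}+\Delta_s\log H.$$

By assumption, $\Delta_s^2n_s\lesssim\varepsilon^2N/(H^3CG)\le c/\log H$ and $\Delta_s\log H\lesssim c$. For small $c$, the expectation is at most $1/2$. The Bayes regret is then at least

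$$\frac{H'T}2\sum_sx_s\Delta_s\ge\frac{H^2}{48}\cdot\frac{48\,\varepsilon}{H^2}=\varepsilon.$$

Some choice of signs has at least this expected regret. □

**Proof of Corollary 3.1.** We have $\pi_{(2)}\le1-\pi_{(1)}\le-\log\pi_{(1)}$, and the last quantity is at most the Shannon entropy. Hence $S_{\rm eff}\le CHE$, and Theorem 3.1 gives the upper bound.

For the lower bound, use two actions and take $k$ states with $\pi_{(2)}=1/(CH)$. Each has $g'_s=1$ and entropy at most $\log(eCH)/(CH)$. The auxiliary states have total entropy at most $\log2$. The budget $E$ therefore permits $k\gtrsim CHE/\log(CH)$, and Theorem 3.2 applies with $G=k$. □
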